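# The Complexity of Purely Epistemic Markov Decision Processes with a Fixed Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

In a purely epistemic Markov decision process (EMDP) the hidden state never changes, and an agent pays for tests before it stops. Short-horizon policy existence is known to be NP-complete when tests are reliable, and PSPACE-complete when the noise law is part of the input. We determine the complexity for every *fixed* noise law. A sensor is a finite channel with rational probabilities, and each test sends some function of the state through it. For rewards given by an explicit utility table, we classify the problem of deciding whether the optimal value exceeds a given rational number.

With a short (unary) horizon, the problem is PSPACE-complete for every informative sensor that is not perfectly reliable. With an unbounded horizon, it is decidable exactly when the sensor satisfies the "coarsening at random" condition. For informative sensors it is then NP-complete or PSPACE-complete, according to a simple criterion. In particular, it is undecidable for yes/no tests whose answers are flipped with any fixed rational probability in $(0,1/2)$. All lower bounds hold with unit test costs. They concern exact comparison of the value, not approximation.

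## Introduction

Diagnosis, querying and preference elicitation share a simple structure. The world stays as it is, and actions only reveal something about it. Statisticians know this setting as the sequential design of experiments (Chernoff 1959). Sabbadin, Lang and Ravoanjanahary (2007) formalized it as a subclass of partially observable MDPs (POMDPs), the *purely epistemic* MDPs, and asked how much easier planning becomes in this subclass. For short horizons they showed that policy existence is PSPACE-complete in general and NP-complete when observations are reliable.

These results describe two extremes. The first lets a reduction design the noise, and the second allows no noise at all. Applications usually lie in between: the questions vary from one instance to the next, but the answers are corrupted in a fixed way. They may be lost, or flipped with a small probability, or a search may overlook its target. Which of these defects makes planning harder? And what happens when the agent has no deadline and stops only because tests are costly?

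We answer both questions for every finite rational sensor. The agent ends by choosing a decision from an explicit utility table, and the problem is to decide whether the optimal value exceeds a threshold. Informative sensors fall into four classes.

| Sensor | Typical example | Short horizon | Unbounded horizon |
|---|---|---|---|
| reliable | exact answers | NP-complete | NP-complete |
| erasing | answers lost at a fixed rate | PSPACE-complete | NP-complete |
| coarsening | one wrong answer out of three possible answers is ruled out at random | PSPACE-complete | PSPACE-complete |
| soft | answers flipped at a fixed rate | PSPACE-complete | undecidable |

The first row is essentially the result of Sabbadin *et al.* The table shows that, for short horizons, it extends to no other informative sensor unless NP = PSPACE.

The main difficulty is that an EMDP has no dynamics. Reductions for POMDPs use state transitions to dictate the order of the moves. Here every test is always available, and the belief does not depend on the order of past readings. We show that any soft sensor can nevertheless force an optimal agent to follow certain prescribed programs. We price each test just above the Shannon capacity of the sensor and reward the agent by a logarithmic score. The agent then cannot afford to waste information, and we build priors under which every departure from the program wastes some.

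## Epistemic MDPs with a fixed sensor

### Definition

A *sensor* is a finite stochastic matrix $W$ with rational entries. The entry $W(o|x)$ is the probability of the *reading* $o$ on the input row $x$. We identify equal rows, delete zero columns and add proportional columns together. None of this changes the optimal values defined below. We assume that at least two rows remain, since otherwise it is optimal to stop at once.

**Definition 1** *A $W$-EMDP consists of the following data, given by explicit rational tables:*

- *a finite set $S$ of states with weights $w(s)>0$, the initial belief being proportional to $w$;*
- *a finite set of tests, each test $a$ being a map from $S$ to the rows of $W$, with a cost $c(a)\ge0$;*
- *a finite set of decisions $d$, with utilities $u(s,d)$;*
- *a horizon $H$, which is either* short *(an integer in unary) or* unbounded.

Executing $a$ in state $s$ returns $o$ with probability $W(o|a(s))$, independently of earlier executions. Tests may be repeated. Stopping in belief $b$ is worth $\mathcal R(b)=\max_d\sum_s b(s)u(s,d)$. A *loss* is a negated utility.

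A *history* is a sequence of (test, reading) pairs. A *policy* $\delta$ maps each history to a *move*, which is either a test or a stop with a decision. It must stop after at most $H$ tests, or with probability one if the horizon is unbounded. Its payoff $v_\delta(s)$ in state $s$ is its expected utility minus its expected test costs. Its value is $\sum_s w(s)v_\delta(s)$, and $V$ is the supremum of the values of all policies. Normalizing $w$ would only rescale $V$.

POLICY EXISTENCE for $W$ asks, given a $W$-EMDP and a rational $v$, whether $V>v$.

### Four kinds of sensors

**Definition 2** *A sensor is* soft *if some column has two different nonzero entries, and* crisp *otherwise. A crisp sensor is*

- reliable *if the support of every column is a single row;*
- erasing *if it is not reliable and the support of every column is a single row or all rows;*
- coarsening *otherwise.*

Crispness is the coarsening-at-random condition (Heitjan & Rubin 1991; Grünwald & Halpern 2003). A crisp reading excludes some states and is equally likely in all the others.

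**Example 1** A yes/no sensor that loses 1% of its answers is erasing. If it loses 1% of the positive answers and 2% of the negative ones, it is soft, although it never lies. A search that misses a present target with probability 1% is also soft.

### Two tools

A reading is *neutral* if it has the same probability $n_0$ in all rows. Let $W'$ be obtained by deleting it and renormalizing.

**Lemma 1** *With an unbounded horizon, the value under $W$ with costs $c$ equals the value under $W'$ with costs $c/(1-n_0)$.*

**Proof** A $W'$-policy is simulated by repeating each test until its reading is not neutral. Conversely, a $W$-policy is simulated by a randomized $W'$-policy that generates the neutral readings itself. Both simulations preserve expected costs and utilities, and randomization does not increase the optimal value. □

Thus a unit-cost instance for $W'$ becomes a unit-cost instance for $W$ when its utilities and threshold are divided by $1-n_0$.

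Several reductions split $S$ into *control states* $S_0$ and *passengers* $S_1$. The control states dictate the shape of optimal policies. The passengers, each of weight $\varepsilon$, break the remaining ties. For a history $h$ and a continuation $\delta$ after $h$, put $w_h=\sum_{s\in S_0}w(s)\Pr(h|s)$ and

$$J_0(h,\delta)=\sum_{s\in S_0}w(s)\Pr(h|s)\,v_\delta(s),\qquad J_1(h,\delta)=\sum_{s\in S_1}\Pr(h|s)\,v_\delta(s).$$

We omit $h$ when it is empty, so that a policy has value $J_0+\varepsilon J_1$.

Each such construction declares some moves *regular*. Histories and policies are regular if they use only regular moves. There will always be a regular move at a regular history, and regular policies will have finite expected length.

**Lemma 2** *Let $g,K>0$. Suppose that for every regular history $h$, every regular continuation $\delta$, and every continuation $\delta'$ whose first move is irregular,*

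$$J_0(h,\delta)-J_0(h,\delta')\ge g\,w_h,\qquad J_1(h,\delta')-J_1(h,\delta)\le K\,w_h .$$

*If $\varepsilon=g/(2K)$, then $V$ is the supremum of the values of regular policies.*

**Proof** At each history $h$ where a policy makes its first irregular move, replace its continuation by a regular one. Each replacement gains at least $g\,w_h/2$. □

All PSPACE-hardness proofs start from a formula

$$\Psi=\forall z_1\exists x_1\cdots\forall z_N\exists x_N\ \varphi$$

with $\varphi$ in 3-CNF. Deciding whether $\Psi$ is true is PSPACE-complete (Stockmeyer & Meyer 1973). Every test in every reduction has cost 1.

## Complexity of policy existence for crisp sensors

### Upper bounds and the NP-complete cases

**Proposition 1** POLICY EXISTENCE *is in* PSPACE *for every sensor with a short horizon, and for every crisp sensor with an unbounded horizon.*

**Proof** For a short horizon, evaluate the tree of histories depth first.

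Now let $W$ be crisp, and let $\omega_o$ be the nonzero entry of column $o$. A belief is determined by the set $B$ of states not yet excluded. Let $B_{a,o}$ be the set of states of $B$ in which $a$ can return $o$. Define $V(\emptyset)=0$ and

$$V(B)=\max\left\{\max_d\sum_{s\in B}w(s)u(s,d),\ \ \max_a\frac{-c(a)w(B)+\sum_{o:B_{a,o}\ne B}\omega_oV(B_{a,o})}{1-\sum_{o:B_{a,o}=B}\omega_o}\right\},$$

omitting tests whose denominator is zero, which are uninformative on $B$.

This function satisfies the Bellman inequalities, so it bounds the value of every policy. It is attained by repeating a maximizing test until $B$ shrinks. Hence $V=V(S)$. The recursion has depth at most $|S|$, and its displayed denominators come from a fixed finite set. All numbers therefore have polynomial length. □

**Proposition 2** POLICY EXISTENCE *is* NP*-complete for reliable sensors with either kind of horizon, and for erasing sensors with an unbounded horizon.*

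**Proof** By Lemma 1 it suffices to treat reliable sensors. Membership is as in (Sabbadin *et al.* 2007): after uninformative tests are removed, a policy tree has at most $|S|$ leaves and can be guessed.

For hardness, take a SET COVER instance (Karp 1972) with universe $U$, sets $C_1,\dots,C_m$ and bound $k\le m$. There is a state $s_0$ of weight 1, and each element of $U$ is a state of weight $1/(2m|U|)$. Test $j$ asks whether the state belongs to $C_j$. The agent must decide whether the state is $s_0$, and a wrong decision loses $4m^2|U|$. In the short case let $H=m$.

A cover of size at most $k$ gives value at least $-k-1/2$. Conversely, a policy that errs in some state has value at most $-2m\le-k-1$, and an error-free policy must run the tests of a cover when the state is $s_0$. So $V>-k-3/4$ exactly when a cover of size at most $k$ exists. □

The next two reductions also have a distinguished state $s_0$. Losses are nonnegative, and a decision *out* has zero loss in every state other than $s_0$. Once $s_0$ is excluded, it is therefore optimal to stop with *out*. Before that, every surviving state has the same likelihood as $s_0$. For policies that stop in this way, the negated value is

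$$\mathbb E_{s_0}\Big[\sum_{t<\tau}w(B_t)+\sum_{s\in B_\tau}w(s)\,\mathrm{loss}(s,d)\Big],\tag{1}$$

where $B_t$ is the surviving set after $t$ tests, $\tau$ is the stopping time and $d$ is the final decision.

### Erasures and a short horizon

**Proposition 3** *Short-horizon* POLICY EXISTENCE *is* PSPACE*-hard for every erasing or coarsening sensor.*

**Proof** Use two rows that share a reading. By crispness they form an erasure channel. A test of a set is *answered* with a fixed probability $p\in(0,1)$, in which case it tells whether the state is in the set. Otherwise it tells nothing. Erasures leave no trace in the belief, so we use a quadratic scoring rule to make the agent record them.

Let $H=2N$. The states all have weight 1. They are $s_0$, the clauses of $\varphi$, and states $\sigma_i$ and $\mathsf m_{i,t}$ for $1\le i,t\le H$. For $\xi\in\{0,1\}$, the test $(i,t,\xi)$ asks about the set consisting of $\sigma_i$, of $\mathsf m_{i,t}$ and, if $i\le N$, of the clauses satisfied by $z_i=t\bmod2$ or by $x_i=\xi$.

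The decisions are *out* and $d_0,\dots,d_H$. The loss is $M_1\ell_1+M_2\ell_2+M_3\ell_3$, where all entries are zero except the following:

- $\ell_1(s_0,\textit{out})=H+1$, $\ \ell_1(s_0,d_n)=H-n$, and $\ell_1(\sigma_i,d_n)=H+1$ for $i\le n$;
- $\ell_2(\mathsf m_{i,t},d_n)=H^2-(n-i-p(H-t))^2$ for $i\le n$;
- $\ell_3(C,d_n)=1$ for each clause $C$ and each $n\ge N$.

Let $\Lambda_j$ be the total expected $\ell_j$-loss of a policy. If $q$ is the denominator of $p$, each $\Lambda_j$ is a multiple of $q^{-H-2}$. Put $M=(H^2+H+2)|S|$ and $M_j=(Mq^{H+2})^{4-j}$. Test costs total at most $H|S|$, so optimal policies minimize $(\Lambda_1,\Lambda_2,\Lambda_3)$ lexicographically. We evaluate the three quantities by (1).

*First loss.* A leaf with $n$ answered tests has $\ell_1$-loss at least $H-n$. Equality holds exactly when $\sigma_1,\dots,\sigma_n$ are excluded and the decision is $d_n$. Also $\mathbb E n\le pH$, with equality exactly when all $H$ steps are used. Testing any index other than the first surviving one is suboptimal, since that test may be answered and all later ones erased. Hence the minimizers of $\Lambda_1$ are the policies that use all $H$ steps, always test the first surviving $\sigma_i$, and end with $d_n$.

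*Second loss.* For such a policy, suppose the $i$-th answer arrives at time $T_i$ from the test $(i,t_i,\xi_i)$. Given the history up to $T_i$, the number $n-i$ is binomial with mean $p(H-T_i)$. The law of the times $T_i$ does not depend on the policy. Therefore

$$\Lambda_2=\text{constant}+p^2\,\mathbb E\sum_{i\le n}(t_i-T_i)^2 .$$

The minimizers label each test with the true time.

*Third loss.* Now $z_i=T_i\bmod 2$, and the agent chooses $x_i$ knowing $z_1,\dots,z_i$. If $\Psi$ is true, a winning strategy gives $\Lambda_3=0$. If $\Psi$ is false, chance can play a winning strategy of the universal player, by answering either the first or the second attempt at each index. This takes at most $2N$ steps, so $\Lambda_3\ge q^{-H}$.

The lexicographic minima $\Lambda_1^*,\Lambda_2^*$ are sums of polynomially many binomial terms, so they can be computed in polynomial time. The threshold $-M_1\Lambda_1^*-M_2\Lambda_2^*-H|S|-1$ separates the two cases. □

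### Coarsening and an unbounded horizon

**Proposition 4** *Unbounded-horizon* POLICY EXISTENCE *is* PSPACE*-hard for every coarsening sensor.*

**Proof** There are three rows, named $0,1,2$, and a reading that is possible in rows 0 and 1 but not in row 2. Distinct rows of a crisp sensor have incomparable supports, so some other reading is possible in row 0 but not in row 1. Let $[A,B]$ be the test that sends $A$ to row 1, $B$ to row 2, and all other states to row 0. Let $p>0$ be the probability that a reading from row 0 excludes row 2.

The control states are $s_0$, of weight 1, and $\sigma_1,\dots,\sigma_{3N}$, where $\sigma_j$ has weight $3N+1-j$. The passengers are the clauses and states $\mathsf m_i,\mathsf n_i$ for $i\le N$. Write $\mathrm{Sat}(l)$ for the set of clauses containing the literal $l$. The tests are arranged in $3N$ slots:

- slot $3i-2$ contains $[\{\mathsf m_i\},\{\sigma_{3i-2}\}]$;
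- slot $3i-1$ contains $[\emptyset,\{\sigma_{3i-1},\mathsf m_i\}\cup \mathrm{Sat}(z_i)]$ and $[\emptyset,\{\sigma_{3i-1},\mathsf n_i\}\cup \mathrm{Sat}(\neg z_i)]$;
- slot $3i$ contains $[\emptyset,\{\sigma_{3i}\}\cup \mathrm{Sat}(l)]$ for $l\in\{x_i,\neg x_i\}$.

The decision *out* loses $M$ in $s_0$. The only other decision, *in*, loses 0 in $s_0$, $M$ in each $\sigma_j$, $2M'$ in each $\mathsf m_i$, and $M'$ in every other passenger.

If $s_0$ is excluded, the regular move is *out*. Otherwise the regular moves are the tests of the first slot whose $\sigma_j$ survives, or *in* if there is none.

*Control states.* Suppose that $s_0$ survives together with a set $T$ of the $\sigma_j$, of weights $w_{(1)}>w_{(2)}>\cdots$. By (1), the cost of a regular continuation on $S_0$, divided by $\Pr(h|s_0)$, is

$$G(T)=\frac1p\sum_{j=1}^{|T|}\big(1+j\,w_{(j)}\big).$$

Any other order of the slots costs at least $1/p$ more, by an exchange of adjacent slots (Smith 1956). So if $\sigma\in T$ is not first,

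$$1+w(T)+(1-p)G(T)+pG(T\setminus\{\sigma\})\ge G(T)+1.$$

A test of a finished slot wastes at least 1. So does an irregular stop, if $M=1+\max_TG(T)$. Thus $G$ solves the Bellman equation with margin 1 on irregular moves. It is the optimal cost, since policies of infinite expected length have infinite cost. Lemma 2 applies with $g=1/w(S_0)$ and $K=|S_1|(2M'+3N/p)$.

*Passengers.* Run a regular policy in state $s_0$. Let $\zeta_i=1$ if $\mathsf m_i$ survives slot $3i-2$, and $\zeta_i=0$ otherwise. This bit is independent of the history before that slot, and its mean is a rational constant $\rho\in(0,1)$.

The tests that finish slots $3i-1$ and $3i$ define values of $z_i$ and $x_i$. The final loss on $\{\mathsf m_i,\mathsf n_i\}$ is $M'\zeta_i$ if $z_i=\zeta_i$, and $M'(\zeta_i+1)$ otherwise. Let $X$ be the number of indices with $z_i\ne\zeta_i$ plus the number of falsified clauses. Then

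$$J_1=-M'(\rho N+\mathbb EX)-\text{cost},\qquad 0\le\text{cost}\le c_1:=3N|S_1|/p .$$

If $\Psi$ is true, some regular policy has $X=0$ always. If $\Psi$ is false, the bits $\zeta_i$ follow a winning universal strategy with probability at least $\mu^N$, where $\mu=\min(\rho,1-\rho)$. Then $\mathbb EX\ge\mu^N$.

Take $M'=3c_1/\mu^N$. The threshold $-G(\{\sigma_1,\dots,\sigma_{3N}\})-\varepsilon(M'\rho N+2c_1)$ separates the two cases, and all numbers have polynomial length. □

## Soft sensors

Fix two rows $P,Q$ of a soft sensor that have different positive entries in some column. All tests will use only these rows. A test $j$ is then a bit $s_j$ of the state, read through $P$ if it is 0 and through $Q$ if it is 1. We delete the zero columns of this two-row sensor, merge its proportional columns, and delete its neutral reading if there is one. Lemma 1 justifies the last step for unbounded horizons. Short horizons are dealt with in Proposition 5.

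For a bit with mean $\pi\in(0,1)$, the probability of the reading $o$ and the posterior mean are

$$\nu_\pi(o)=(1-\pi)P(o)+\pi Q(o),\qquad \pi^o=\pi Q(o)/\nu_\pi(o).$$

The numbers $\pi^o$ differ from each other and from $\pi$. The mutual information $I(\pi)$ between the bit and the reading is strictly concave in $\pi$. It attains its maximum $C$, the capacity, at a unique $\pi_*\in(0,1)$.

We write $b[\psi]$ for the mean of a function $\psi$ under a belief $b$. Distances are $\ell_1$ distances, logarithms are natural, and KL is relative entropy. If $|\psi|\le1$, the distance between $b$ and $b'$ is at least $|b[\psi]-b'[\psi]|$.

### Making the agent follow a program

A *program* is a possibly infinite tree of tests, branching on readings. Its inner histories are *nodes*. Its leaves are *exits*, and each exit carries a label. Fix a prior on $S_0$ and let $b_h$ be the belief after $h$. Let $E$ be a finite set of labelled beliefs that are positive on all of $S_0$.

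**Definition 3** *The program is* $(\gamma,\eta)$-rigid *if the following conditions hold.*

- **(R1)** *At every node $h$, the prescribed test $j$ satisfies $|b_h[s_j]-\pi_*|\le\eta$, and the expected number of remaining tests is at most $1/\gamma$.*
- **(R2)** *Every exit $h$ has $\mathrm{KL}(b_h\|e)\le\eta$ for some $e\in E$ with the same label. Its belief is at distance at least $\gamma$ from every $e\in E$ with another label. The belief at a node is at distance at least $\gamma$ from every $e\in E$.*
- **(R3)** *At every node $h$, every other test $j$ either satisfies $|b_h[s_j]-\pi_*|\ge\gamma$, or has a reading of probability at least $\gamma$ after which the belief is at distance at least $\gamma$ from the convex hull of $E$.*

We take $E$ as the set of decisions. The utilities of passengers will depend only on the label of a decision. We may therefore treat "stop with label $\ell$" as a single move, which selects the decision with that label that is best for $S_0$. The regular move is the prescribed test at a node, and stopping with the correct label at an exit.

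**Lemma 3** *For every $\gamma\in(0,1)$ there is a rational $\eta>0$ with the following property. Let the program be $(\gamma,\eta)$-rigid, let $\kappa\in[C+4\eta,C+5\eta]$ be rational, and let the utilities satisfy*

$$|\kappa\,u(s,e)-\ln e(s)|\le\eta\qquad(s\in S_0,\ e\in E).$$

*Then, from the belief at any node or exit, the regular continuation beats every continuation that starts irregularly by at least $g=\eta/\kappa$.*

**Proof** Consider a continuation from a belief $b$. We may assume that it has finite expected length. Let $I_t$ be the mutual information of its test at time $t$ under the current belief, let $b_\tau$ be its final belief, and let $e$ be its decision.

Each test raises the expectation of $\Phi(b)=\sum_sb(s)\ln b(s)$ by $I_t$. Moreover $b_\tau[\ln e]=\Phi(b_\tau)-\mathrm{KL}(b_\tau\|e)$. Hence $\kappa$ times the value is within $\eta$ of $\Phi(b)-\Delta$, where

$$\Delta=\mathbb E\Big[\sum_{t<\tau}(\kappa-I_t)+\mathrm{KL}(b_\tau\|e)\Big].$$

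All terms of $\Delta$ are nonnegative. It suffices to show that an irregular start makes $\Delta$ larger by $3\eta$ than following the program with the decisions supplied by (R2).

At an exit, the latter gives $\Delta\le\eta$. Any test gives $\Delta\ge4\eta$. A wrong label gives $\Delta\ge\gamma^2/2$ by Pinsker's inequality.

At a node, following the program gives

$$\Delta\le\eta+\frac1\gamma\Big(5\eta+C-\min_{|\pi-\pi_*|\le\eta}I(\pi)\Big),$$

which tends to 0 with $\eta$. Stopping gives $\Delta\ge\gamma^2/2$. A test of the first kind in (R3) gives $\Delta\ge C-\max_{|\pi-\pi_*|\ge\gamma}I(\pi)>0$.

For a test of the second kind, condition on the reading in (R3), and let $b'$ be the resulting belief. The final belief has mean $b'$, whereas the mean of $e$ lies in the convex hull of $E$. By Pinsker's and Jensen's inequalities, the conditional mean of $\mathrm{KL}(b_\tau\|e)$ is at least $\gamma^2/2$. So $\Delta\ge\gamma^3/2$.

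The bounds that involve $\gamma$ do not depend on $\eta$, so a small $\eta$ gives all the required margins. □

A test may be offered in several *copies* that agree on $S_0$ and differ on passengers. All copies of the prescribed test are regular. Every regular policy then has the same $J_0$, which we call $V_0$, and Lemma 3 gives the first hypothesis of Lemma 2.

### Short-horizon policy existence is PSPACE-hard

Exchanging $P$ and $Q$ if necessary, choose a reading $y'$ with $P(y')>Q(y')>0$, and a reading $y$ with $Q(y)>P(y)$. Fix $m\ge1$ such that, for all $\pi$ near $\pi_*$,

$$\alpha:=\frac{Q(y')Q(y)^{m+1}}{\nu_\pi(y')\nu_\pi(y)^{m+1}}\ge2,\qquad \beta:=\frac{P(y')P(y)^{m+1}}{\nu_\pi(y')\nu_\pi(y)^{m+1}}\le\frac12 .$$

The *branching program* has $N$ layers. Each layer has its own tests $T_0,T_1,T_2,G_1,\dots,G_m$ and starts with $T_0$. The next test is given by the arcs

$$(T_0,y)\to T_1,\quad (T_0,y')\to T_2,\quad (T_1,y')\to G_1,\quad (T_2,y)\to G_1,\quad (G_i,y)\to G_{i+1},$$

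where $G_{m+1}$ means $T_0$ of the next layer. Every (test, reading) pair without an arc causes an exit, labelled by that pair. We write *end* for the label $(G_m,y)$ of layer $N$. Both routes through a layer contain one reading $y'$ and $m+1$ readings $y$.

Making all the bits independent would require exponentially many states. We make them independent only within a sliding window.

**Lemma 4** *There is $\gamma>0$ such that, for every fixed $\eta>0$, one can construct in time polynomial in $N$ a set $S_0$, a rational prior and a set $E$ that make the branching program $(\gamma,\eta)$-rigid. Utilities as in Lemma 3, and the resulting $V_0$, can also be computed in polynomial time.*

**Proof** Let $r$ be a large integer and $\pi$ a rational within $1/r$ of $\pi_*$. All constants below, including those in $O(\cdot)$, depend only on the sensor.

*States.* The set $S_0$ is a disjoint union of *blocks* $k=2-r,\dots,N$. The *window* of block $k$ is the integer interval $[k,k+r-1]$. A state of this block assigns arbitrary bits to the tests whose layer is in the window. It assigns 1 to the tests of earlier layers and 0 to those of later layers. The block has prior mass proportional to $\alpha^{-\max(k-1,0)}$, and within it the window bits are independent with mean $\pi$. Thus $|S_0|\le(N+r)2^{(m+3)r}$. We use two facts.

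(F1) After any history, and conditionally on the block, the window bits are independent. An untested bit has mean $\pi$, and a bit tested once with reading $o$ has mean $\pi^o$.

(F2) Consider a node whose next test, or an exit whose last test, is in layer $t$. Call the $r$ blocks whose window contains $t$ *active*. They are equally likely and have total probability $1-O(1/r)$. A block whose window is at distance $d$ from $t$ has probability $O(2^{-d}/r)$.

To see (F2), divide the unnormalized mass of a block by the product of $\nu_\pi(o)$ over the readings so far. A complete layer multiplies this quotient by $\alpha$ before the window and by $\beta$ after it. Tests inside the window leave it unchanged, and an incomplete layer multiplies it by $O(1)$. So the quotient is 1 for active blocks and $O(2^{-d})$ for the others.

*Decisions.* For an exit $h$ in layer $t$, call a block *old* if its window ends before $t-r$. Starting from $b_h$, spread the mass of each old block uniformly over that block. Then mix in the uniform distribution on $S_0$ with weight $1/r$. Call the result $e_h$ and give it the label of $h$. Let $E$ be the set of all $e_h$.

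Old blocks have total probability $O(2^{-r}/r)$, and each has at most $2^{(m+3)r}$ states. So both $\mathrm{KL}(b_h\|e_h)$ and the distance from $b_h$ to $e_h$ are $O(1/r)$.

*Condition (R1).* The prescribed bit has mean $\pi+O(1/r)$. Every test other than $T_0$ causes an exit with probability bounded away from zero, so the expected remaining length is bounded.

*Condition (R2).* Let $e\in E$ have label $(j,o)$, and let $U$ be the union of the blocks whose window contains the layer of $j$. Put $\psi=\mathbf 1_U\cdot(s_j-\pi^o)$. Then $e(U)=1-O(1/r)$ and $e[\psi]=O(1/r)$.

If $h$ is a node, or an exit with another label, the pair $(j,o)$ does not occur in $h$. By (F1), either $b_h(U)\le1/2$ or $|b_h[\psi]|$ is bounded away from zero. In both cases the distance from $b_h$ to $e$ is bounded away from zero.

*Condition (R3).* Let $h$ be a node. Let $j$ be a test of some layer $l$ that is not prescribed at $h$, and suppose $|b_h[s_j]-\pi_*|<\gamma$. The active blocks whose window misses $l$ all give $s_j$ the same value. Hence the blocks whose window contains $l$ have probability at least $\min(\pi_*,1-\pi_*)-\gamma-O(1/r)$.

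Now let $U$ be the union of the blocks whose window contains both $l-1$ and $l$. This omits only one of those blocks, so for small $\gamma$ the probability $b_h(U)$ is bounded away from zero. For a test $i$ of layer $l$, other than the first test of the program, put

$$\psi_i=\mathbf 1_U\cdot(s_i-\pi)\prod_{(i',o)\to i}(s_{i'}-\pi^o).$$

In any history of the program, either $i$ is untested or one of its incoming arcs has occurred. By (F1), $\psi_i$ has mean zero at every exit. Its mean is therefore $O(1/r)$ throughout the convex hull of $E$. There are four cases.

1. The test $j$ does not occur in $h$. Since it is not prescribed, it is not the first test and none of its incoming arcs occurs in $h$. If $j$ is executed and returns $y$, every factor of $\psi_j$ has conditional mean bounded away from zero.
2. The test $j$ occurs with reading $y$. Every active block gives $s_j$ mean $\pi^y$ or 1. For small $\gamma$ this contradicts the assumption on $j$.
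3. The history ends with $(j,y')$. Then $b_h[s_j]=\pi^{y'}+O(1/r)$, which is again a contradiction.
4. The pair $(j,y')$ occurs in $h$ and is followed by a test $i$, necessarily of layer $l$. Since $0<\pi^{y'}<1$, executing $j$ again with reading $y$ changes its conditional mean by a constant. The test $i$ has been executed and its other predecessor, if any, has not. So every factor of $\psi_i$ then has conditional mean bounded away from zero.

In cases 1 and 4, the probability of $y$ and the posterior probability of $U$ are bounded away from zero. By (F1), so is the distance from the new belief to the convex hull of $E$.

We have obtained a $\gamma$ that is independent of $r$ and $N$. Now fix $r$ large enough for $\eta$.

*Computation.* The belief $e_h$ depends only on the label of $h$ and on the routes taken in its last $2r+1$ layers. Thus $|E|$ is linear in $N$. Compute $u(s,e)$ from $e(s)$ by a fixed rounding rule.

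On old blocks, $e_h$ depends only on the label. Hence the best decision with the correct label also depends only on the label and these last routes. For each state, label and choice of last routes, the total probability of the corresponding exits is a product over layers. Summing polynomially many such terms gives $V_0$. □

**Proposition 5** *Short-horizon* POLICY EXISTENCE *is* PSPACE*-hard for every soft sensor.*

**Proof** Use the control states of Lemma 4. In layer $i$, offer two copies of $G_1$, named $x_i=0$ and $x_i=1$. Let $z_i=1$ if $T_2$ is executed in that layer, and $z_i=0$ otherwise. Regular policies correspond to strategies that choose $x_i$ as a function of $z_1,\dots,z_i$.

For each set $A$ of at most three variables, add a passenger. Its bits are all 1, with two exceptions. It has bit 0 on the copy $x_i=1$ if $x_i\in A$, and bit 0 on $T_2$ of layer $i$ if $z_i\in A$. In this state, a given history with label *end* has probability $\Lambda\prod_{\chi\in A}\mu^{\chi}$, where each variable $\chi$ stands for its value and

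$$\Lambda=(Q(y')Q(y)^{m+1})^N>0,\qquad \mu=P(y)/Q(y)<1,\qquad 0^0=1 .$$

Every Boolean $\chi$ equals $(1-\mu^\chi)/(1-\mu)$. So the number $F$ of falsified clauses can be written, in polynomial time, as $\sum_Af_A\prod_{\chi\in A}\mu^\chi$.

Let $c_1=(m+2)N|S_1|$. Give passenger $A$ the utility $-3c_1f_A/\Lambda$ for the label *end* and 0 for all other labels. A regular policy with strategy $x(\cdot)$ has

$$J_1=-3c_1\sum_{z\in\{0,1\}^N}F(z,x(z))-\text{cost},\qquad0\le\text{cost}\le c_1 .$$

Every regular history has $w_h\ge2^{-O(N)}$ by (R1), and all utilities have polynomial length. So Lemma 2 applies with a $K$ of polynomial length. With an unbounded horizon we get $V\ge V_0-\varepsilon c_1$ if $\Psi$ is true, and $V\le V_0-3\varepsilon c_1$ otherwise.

Finally, restore the neutral reading and rescale as after Lemma 1, and let $H=(m+2)Nn$. A horizon cannot increase the value. In the true case, follow the winning regular policy, repeat each test after a neutral reading, and stop at time $H$ if necessary. The probability of being cut off is at most $(m+2)Nn_0^{\,n}$. A polynomial $n$ makes the resulting loss smaller than $\varepsilon c_1$, before rescaling. The threshold $V_0-2\varepsilon c_1$, rescaled, separates the two cases. □

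### Unbounded-horizon policy existence is undecidable

We now name the rows so that some reading $y$ has $Q(y)>P(y)>0$, and put $\lambda=Q(y)/P(y)$. The *cyclic program* of length $L$ runs the tests $0,1,\dots,L-1,0,1,\dots$ as long as the reading is $y$. Any other reading of test $t$ causes an exit with label $t$.

The control states are the words $s\in\{0,1\}^{\mathbb Z/L\mathbb Z}$ with exactly $k$ ones. A complete round has the same probability in all of them, so the belief is periodic for any prior.

**Lemma 5** *There is $\gamma>0$ such that, for every fixed $\eta>0$, one can compute arbitrarily large $k<L$, a rational prior and a set $E$ that make the cyclic program $(\gamma,\eta)$-rigid.*

**Proof** We may assume that $\eta$ is small. Fix a rational $\theta\in(0,1)$ such that $\pi=(\lambda^\theta-1)/(\lambda-1)$ is within $\eta/2$ of $\pi_*$. Take $L$ large with $k=\theta L$ an integer. We first use the real-valued beliefs

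$$b_t(s)\propto\lambda^{\frac1L\sum_{i=0}^{L-1}i\,s_{t+i}}.$$

By rotation they all have the same normalizing constant. Since $\sum_is_i=k$,

$$b_{t+1}(s)=b_t(s)\,\lambda^{s_t-\theta}.$$

So $b_{t+1}$ is the posterior of $b_t$ after test $t$ returns $y$. Summing over $s$ gives $b_t[s_t]=\pi$. Each step causes an exit with probability $1-\nu_\pi(y)>0$, which proves (R1).

Under $b_t$, every assignment to at most four coordinates has probability bounded below independently of $L$. Indeed, consider two assignments to the same four coordinates that differ in one of them. Swapping that coordinate with an outside coordinate of the opposite value changes the weight of a word by a factor at most $\lambda$. In either direction, each word has between $\min(k,L-k)-4$ and $L$ such swaps. So the probabilities of the two assignments have bounded ratio.

Define

$$D_j(s)=s_{j-1}(1-s_j)-\lambda^{-1/L}(1-s_{j-1})s_j .$$

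Under $b_t$, with all other coordinates fixed, the patterns $10$ and $01$ at $(j-1,j)$ have probability ratio $\lambda^{-1/L}$ if $j\ne t$, and $\lambda^{1-1/L}$ if $j=t$. Hence, for any function $\psi$ of the other coordinates,

$$b_t[D_j\psi]=\begin{cases}0&\text{if }j\ne t,\\(1-1/\lambda)\,b_t[s_{t-1}(1-s_t)\psi]&\text{if }j=t.\end{cases}\tag{2}$$

*Condition (R2).* At node $t$, only $D_t$ has nonzero mean. At the exit $(t,o)$, only $D_t$ and $D_{t+1}$ do. Their means there are $P(o)-Q(o)/\lambda$ and $Q(o)-P(o)$, each multiplied by the probability of a pattern $10$ and divided by $\nu_\pi(o)$. The first is nonzero because column $o$ is not proportional to column $y$, and the second because $o$ is not neutral.

All these nonzero means are bounded away from zero independently of $L$. The functions $D_j$ therefore separate nodes from exits, and exits with different labels from each other.

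*Condition (R3).* Every exit belief is a linear combination of some $b_t$ and $b_{t+1}$. If the pairs $\{t-1,t\}$ and $\{t'-1,t'\}$ are disjoint, (2) shows that $D_tD_{t'}$ has mean zero at every node, hence at every exit.

Consider a test $j\ne t$ at node $t$. If $j=t-1$, its mean is $\pi^y$, which is bounded away from $\pi_*$. Otherwise choose $t'\in\{j,j+1\}$ so that the two pairs are disjoint. After $j$ returns $y$, the mean of $D_tD_{t'}$ has absolute value at least

$$(1-1/\lambda)\,(Q(y)-P(y))\;b_t\big(\text{both pairs read }10\big).$$

This is bounded away from zero, and the reading $y$ has probability at least $P(y)$.

Finally, replace $b_0$ by a rational prior with relative error at most $1/L$ in each state. Let $E$ consist of its finitely many exit beliefs, each mixed with the uniform distribution with weight $1/L$. All the quantities above change by $O(1/L)$, and the relative entropies in (R2) are $O(1/L)$. □

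We reduce from a variant of the halting problem. A *counter graph* is a finite directed graph without loops, with a start vertex and a target edge $e_*$. It acts on three integer counters, initially zero. Each edge adds a vector in $\{-1,0,1\}^3$, and some vertices carry a guard "counter $i$ is zero". A *run* is a path from the start vertex that satisfies every guard it meets. The edge $e_*$ leads into an unguarded cycle, so a run that uses it can be continued forever.

The halting problem for two-counter machines (Minsky 1967) reduces to the existence of a run that uses $e_*$. The graph guesses the outcome of each zero test. The guess "zero" is checked by a guard. After the guess "positive", the graph subtracts one, moves any number of units to the third counter, and checks that the tested counter is zero. It then moves any number of units back and checks that the third counter is zero. These checks can be passed exactly when the guess was right, and they leave the decremented value in place.

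**Proposition 6** *For every soft sensor, unbounded-horizon* POLICY EXISTENCE *is $\Sigma^0_1$-complete, and in particular undecidable.*

**Proof** Cutting a policy off at time $H$ does not increase its costs, and changes its expected utility by an amount that tends to zero. So $V>v$ exactly when some finite-horizon value exceeds $v$. This gives membership in $\Sigma^0_1$.

For hardness, take a counter graph and let $m$ be twice its number of edges. Use Lemma 5 with $k\ge2m+2$. Offer two copies of each test $i\in\{1,\dots,m\}$, named $\xi_i=0$ and $\xi_i=1$. A regular policy is then an infinite sequence of choices $\xi\in\{0,1\}^m$, one per round. Let $x(n)$ be the sum of its first $n$ choices. We name the coordinates $x_e$ and $x'_e$, two for each edge $e$.

*What a passenger contributes.* Let $\mu\in\{-1,0,1\}^m$ have $\mu^-$ negative entries, and let $q$ be an integer with $\mu^-\le q\le m+2$. Define a passenger as follows.

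- Its bit on test 0 is 0.
- Its bit on test $i\le m$ is $\xi_i$, $1-\xi_i$ or $0$, according as $\mu_i$ is $1$, $-1$ or $0$.
- It has exactly $q-\mu^-$ ones on the remaining tests.

With $\rho=P(y)^L$, this passenger completes $n$ rounds with probability

$$p_n=\rho^n\lambda^{qn+\langle\mu,x(n)\rangle}.$$

Given a rational $f$, put $A=(f+L)/(1-P(y))$. Give the passenger utility $t+1$ for the label $t$, with an extra $A$ if $t=0$. An exit at test $t$ after $n$ complete rounds has used $nL+t+1$ tests. So under a regular policy the payoff is

$$A(1-P(y))\sum_{n\ge0}p_n-L\sum_{n\ge1}p_n=L+f\sum_{n\ge0}p_n .\tag{3}$$

*A penalty that recognizes runs.* Let $Z(\ell)=\lambda^\ell+\lambda^{-\ell}-2$. On integers, $Z(0)=0$ and otherwise $Z(\ell)\ge Z(1)>0$. For a vertex $a$, put

$$\tau_a=\mathbf 1[a\text{ is the start}]+\sum_{e\text{ enters }a}x_e-\sum_{e\text{ leaves }a}x_e .$$

Let $\tau'_a$ be the same expression in the $x'_e$. Let $c'_i$ be the value of counter $i$ after each edge $e$ has been used $x'_e$ times. Define

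$$F(x,n)=Z\Big(\sum_ex_e-n\Big)+\sum_eZ(x_e-x'_e)+\sum_aZ(\tau_a)Z(\tau'_a-1)+\sum_{a\text{ guards }i}Z(\tau_a)Z(c'_i).$$

On integer arguments, either $F=0$ or $F\ge f_0:=\min(Z(1),Z(1)^2)$.

The equation $F=0$ says that the $x_e$ sum to $n$, that $x'_e=x_e$, that each $\tau_a$ is 0 or 1, and that the guard holds wherever $\tau_a=1$. The $\tau_a$ always sum to 1, so exactly one vertex is marked. If $F$ vanishes at two consecutive times, exactly one edge count has increased, and that edge must leave the marked vertex. Consequently $F(x(i),i)=0$ for all $i\le n$ exactly when the first $n$ choices spell out a run.

*The instance.* Expanding $F$ gives a rational combination of terms $\lambda^{\langle\mu,x\rangle+\mu_0n}$ with $\mu\in\{-1,0,1\}^m$ and $\mu_0\in\{-1,0,1\}$. This is why each edge has two coordinates. Since $\rho\lambda=P(y)^{L-1}Q(y)<1$, the number $a_0=f_0(1-\rho\lambda)/2$ is positive. By (3), finitely many passengers give

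$$J_1=L|S_1|+\Sigma,\qquad \Sigma=\sum_{n\ge0}\rho^n\Big(a_0\big(\lambda^{x_{e_*}(n)}-1\big)-\lambda^{(m+1)n}F(x(n),n)\Big).$$

The terms of $F$ use $q=m+1+\mu_0$, and the two remaining terms use $q=0$.

If some run uses $e_*$, follow it forever. Then $F$ is always zero and $\Sigma>0$.

Suppose that no run uses $e_*$. If $F$ is always zero, then $\Sigma=0$. Otherwise let $n_1$ be the first time at which $F>0$. We have $x_{e_*}(n)=0$ for $n<n_1$, and $x_{e_*}(n)\le n$ always. Therefore

$$\Sigma\le a_0\frac{(\rho\lambda)^{n_1}}{1-\rho\lambda}-f_0(\rho\lambda)^{n_1}<0 .$$

*Irregular policies.* A passenger has at most $2m+2\le k$ ones in each round. At a regular history with $n$ complete rounds, its likelihood is thus at most $(\rho\lambda^k)^n$. On the other hand $w_h\ge(\rho\lambda^k)^n\nu_0^L$, where $\nu_0>0$ is the least probability of a reading at a node.

Utilities are bounded. In each passenger, a regular continuation has expected length at most $L+L/(1-P(y))$. So the second hypothesis of Lemma 2 holds with a computable $K$ that does not depend on $h$.

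By periodicity, $V_0$ is a computable rational. We conclude that $V>V_0+\varepsilon L|S_1|$ exactly when some run uses $e_*$. □

Propositions 1 to 6 together give the classification.

**Theorem 1** *Let $W$ be a finite rational sensor with at least two distinct rows. For $W$-EMDPs with explicit utility tables, the problem of deciding whether $V>v$ has the following complexity.*

1. *With a short horizon, it is* NP*-complete if $W$ is reliable, and* PSPACE*-complete otherwise.*
2. *With an unbounded horizon, it is* NP*-complete if $W$ is reliable or erasing,* PSPACE*-complete if $W$ is coarsening, and $\Sigma^0_1$-complete if $W$ is soft.*

*All lower bounds hold when every test has cost 1.*

## Concluding remarks

The classification has two different boundaries. Under a short deadline, any departure from reliability gives the full complexity of short-horizon POMDPs. Without a deadline, decidability depends on whether readings only exclude states or can also reweight the survivors.

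The closest earlier results are those of Sabbadin *et al.* (2007) and the PSPACE-hardness of state disambiguation (Conitzer & Sandholm 2003), on which they rely. These treat the noise law as part of the input. Propositional versions of epistemic planning were studied by Lang and Zanuttini (2013). Bovy *et al.* (2026) give finite-horizon bounds for several restricted observation models, in POMDPs whose state evolves.

Undecidability for general POMDPs (Madani, Hanks & Condon 2003) also depends on state dynamics. Multi-environment MDPs (Raskin & Sankur 2014) combine a static hidden component with a changing visible state. Their values can be approximated (Chatterjee *et al.* 2025; Bordais & Raskin 2026), as can the reachability values of posterior-deterministic POMDPs (Fijalkow *et al.* 2026). An exact threshold problem was recently shown undecidable for robust MDPs with a statically chosen model (arXiv:2612.22698), which have a changing visible state and a worst-case objective. Proposition 6 needs neither.

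Several of our ingredients are classical. Clauses appear as hidden states in (Papadimitriou & Tsitsiklis 1987). Quadratic and logarithmic scoring rules are standard (Savage 1971). Keeping each question at the capacity-achieving balance, and accounting for entropy, are ideas from feedback coding (Horstein 1963; Burnashev 1976). Expressing sampling costs through a convex function of the posterior is familiar in the economics of information (Hébert & Woodford 2017; Morris & Strack 2019). The new step is to use this accounting to enforce a program, through Lemmas 3 to 5.

We have used a strict threshold, whereas the formal definition of Sabbadin *et al.* asks for a value of at least $v$. The decidable cases are unaffected, because the optimum is attained and the reductions leave a gap. Proposition 6 also holds with "at least $v$" when policies are finite trees of arbitrary depth. Such a tree must leave the cyclic program, and by the proof of Lemma 2 it then falls strictly below the threshold on negative instances. We have not settled the non-strict problem for soft sensors when policies need only stop almost surely.

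Our lower bounds use general utility tables and very small differences in value, and they do not bound the number of states. They do not rule out approximation. With unit costs and utilities in an interval of length $M$, a policy at least as good as stopping has expected length at most $M$, so a horizon $H$ loses at most $M^2/H$. Natural next steps are to classify sensors by the complexity of approximation, for horizons written in binary, and for particular rewards such as entropy or the probability of identifying the state.

## References

Bordais, B., and Raskin, J.-F. 2026. Multi-environment MDPs with prior and universal semantics. arXiv:2602.10938.

Bovy, E. M.; Probine, C.; Suilen, M.; Topcu, U.; and Jansen, N. 2026. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010.

Burnashev, M. V. 1976. Data transmission over a discrete channel with feedback: random transmission time. *Problems of Information Transmission* 12(4).

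Chatterjee, K.; Doyen, L.; Raskin, J.-F.; and Sankur, O. 2025. The value problem for multiple-environment MDPs with parity objective. arXiv:2504.15960.

Chernoff, H. 1959. Sequential design of experiments. *Annals of Mathematical Statistics* 30:755–770.

Conitzer, V., and Sandholm, T. 2003. Definition and complexity of some basic metareasoning problems. In *Proc. IJCAI*, 1099–1106.

Fijalkow, N.; Ghosh, A.; Kniazev, R.; Pérez, G. A.; and Vandenhove, P. 2026. Approximating the reachability value of posterior-deterministic POMDPs. arXiv:2602.07473.

Grünwald, P. D., and Halpern, J. Y. 2003. Updating probabilities. *Journal of Artificial Intelligence Research* 19:243–278.

Hébert, B., and Woodford, M. 2017. Rational inattention and sequential information sampling. NBER Working Paper 23787.

Heitjan, D. F., and Rubin, D. B. 1991. Ignorability and coarse data. *Annals of Statistics* 19:2244–2253.

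Horstein, M. 1963. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9:136–143.

Karp, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum Press.

Lang, J., and Zanuttini, B. 2013. Knowledge-based programs as plans: succinctness and the complexity of plan existence. arXiv:1310.6429.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147:5–34.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Morris, S., and Strack, P. 2019. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper.

Papadimitriou, C. H., and Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. *Mathematics of Operations Research* 12:441–450.

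Raskin, J.-F., and Sankur, O. 2014. Multiple-environment Markov decision processes. In *Proc. FSTTCS*.

Sabbadin, R.; Lang, J.; and Ravoanjanahary, N. 2007. Purely epistemic Markov decision processes. In *Proc. AAAI*.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66:783–801.

Smith, W. E. 1956. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* 3:59–66.

Stockmeyer, L. J., and Meyer, A. R. 1973. Word problems requiring exponential time. In *Proc. STOC*, 1–9.

*The complete computational complexity of discounted robust Markov decision processes.* 2026. arXiv:2612.22698.
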